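\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm, amsmath, amsfonts, amssymb}

\title{Consistency among Prior, Posteriors, and Information Sets\\ without Additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exl}{Example}

\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\maketitle

\begin{abstract}
Fukuda (2019) shows that additive posteriors which are consistent with a prior and with information sets of positive probability obey the Bayes rule, and that the information sets then almost surely form a partition. This paper extends the theorem to posteriors that are only monotone, on an arbitrary probability space. Additivity is replaced by Self-Trust, a property that consistent additive posteriors always have. The main result is that the posterior of each event is then almost surely its conditional probability given the $\sigma$-lattice of self-evident events. When every type has positive prior probability, this is a max-min form of the Bayes rule, valid at every state, and a preorder takes the place of the partition. Three further results do not assume Self-Trust. First, I characterize the information structures that admit consistent monotone posteriors; all reflexive and transitive ones do. Second, for each event, I determine up to null sets all the posteriors that consistency and monotonicity allow. Third, consistent monotone posteriors are almost surely unique exactly when they are almost surely ordinary conditional probabilities.
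\end{abstract}

\section{Introduction}

An agent's information need not be a partition. She may notice evidence when it is present and overlook its absence. Models of such an agent usually let her condition a prior on her information set, although her posteriors may then fail to average to the prior.

Fukuda \cite[Theorem 1]{Fukuda19} shows that no other additive updating rule repairs this failure. He imposes three consistency conditions: the posteriors average to the prior (Invariance), the agent is certain of her information set (Entailment), and she qualitatively believes that she holds her quantitative beliefs (Self-Evidence of Beliefs). If the posteriors are additive and the information sets have positive probability, these conditions force the Bayes rule and an almost-sure partition. His concluding section asks for an updating rule compatible with non-partitional information, and for the role of additivity in such a rule. This paper answers both questions for monotone posteriors, keeping the three conditions as they are.

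Consider an agent, Nora, who has a countably additive prior $\mu$ and an information set $P(\omega)$ at each state $\omega$. Her posterior $t(\omega,\cdot)$, or type, is a monotone set function. Call an event self-evident if she qualitatively believes it whenever it occurs. Such an event is a piece of evidence, and its complement need not be one. Nora satisfies \emph{Self-Trust} if, almost surely, whenever she believes $E$ to degree $p$, she also believes to degree $p$ that $E$ is true and that she so believes it. Under the consistency conditions, additivity implies Self-Trust.

The main result (Theorem \ref{thm:main}) shows that the consistency conditions and Self-Trust determine Nora's posteriors. On any probability space, her posterior of each event is almost surely its conditional probability given the $\sigma$-lattice of self-evident events, in the sense of Brunk \cite{Brunk63}. If each of her types has positive prior probability, then at every state
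\[
t(\omega,E)=\sup_{U}\,\inf_{V}\;\mu(E\mid U\setminus V),
\]
where $U$ ranges over the evidence she has at $\omega$ and $V$ over the evidence she lacks. Moreover, each information set is almost surely the set of states whose types dominate the current one. Fukuda's theorem is the additive case of this statement.

I then drop Self-Trust and keep only monotonicity and the three conditions. The first result (Theorem \ref{thm:exist}, part 1) characterizes the information structures for which such posteriors exist. They include every reflexive and transitive structure, with any prior, on any measurable space. Thus it is additivity that rules out non-partitional information.

The second result (Theorem \ref{thm:exist}, part 2) identifies, up to null sets, all the functions that can be the posterior of a given event. The one selected by Self-Trust is the least dispersed (Corollary \ref{cor:value}).

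The third result (Theorem \ref{thm:partition}) says when ordinary conditioning returns. This happens exactly when the posteriors are almost surely unique, and exactly when Nora almost surely gives no weight to each event she qualitatively believes to be false. Non-partitional information therefore has a cost under the three conditions, whatever monotone updating rule is used. It also follows that additivity can be weakened to monotonicity in Fukuda's theorem if Self-Evidence of Beliefs takes its usual two-sided form (Corollary \ref{cor:bayes}).

\subsection*{Related Literature}

Four bodies of work bear on this paper: (i) derivations of Bayesian updating from consistency, (ii) non-partitional information and non-additive beliefs, (iii) isotonic regression, and (iv) lifting theory.

In the first, Mertens and Zamir \cite{MZ}, Gaifman \cite{Gaifman}, and Samet \cite{Samet99} obtain conditioning from Invariance and the agent's certainty of her own type. Fukuda \cite{Fukuda19} adds information sets, and I take the framework and the three conditions from him. As described in its abstract, the journal version \cite{Fukuda24} dispenses with technical assumptions such as countably many information sets, and it again concludes with Bayes conditional probabilities and an almost-sure partition. I therefore claim no novelty for null information sets in the additive case. The contribution here concerns non-additive types, for which both of those conclusions can fail.

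In the second, Geanakoplos \cite{Geanakoplos} and Samet \cite{Samet90} combine non-partitional information with the Bayes rule. Dekel and Gul \cite{DekelGul} question the foundations of this practice. Mukerji \cite{Mukerji} and Ghirardato \cite{Ghirardato} trace non-additive beliefs to coarse perception. Lehrer \cite{Lehrer} updates a non-additive prior by least squares. Here the prior is additive, and non-additivity arises from the information.

In the third, conditional expectation given a $\sigma$-lattice is due to Brunk \cite{Brunk63,Brunk65}. Its max-min representation and optimality properties are classical \cite{BBBB}; see Arnold and Ziegel \cite{AZ} for a recent treatment. Lemmas \ref{lem:basic} and \ref{lem:maxmin} below are versions of these known facts. Dykstra \cite{Dykstra} characterizes this conditional expectation among operators on functions. Theorem \ref{thm:main} instead derives it from epistemic conditions on set functions, with the $\sigma$-lattice given by the information sets.

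In the fourth, Graf and von Weizs\"acker \cite{GvW} construct lower densities on non-complete measure spaces. The existence proof needs an order-preserving selection of this kind inside a $\sigma$-lattice, where complements are unavailable. Lemma \ref{lem:select} provides one. Its proof follows the extension scheme used for the lifting theorem (e.g., \cite{Traynor}).

\section{An Epistemic Model}\label{sec:model}

\subsection{Information Structures and Types}\label{sec:types}

An \emph{information structure} is a probability space $\langle\Omega,\Sigma,\mu\rangle$ with a possibility correspondence $P:\Omega\to\Sigma$ such that
\[
K(E):=\{\omega\in\Omega\mid P(\omega)\subseteq E\}\in\Sigma\quad\text{for all }E\in\Sigma .
\]
A \emph{type mapping} is a function $t:\Omega\times\Sigma\to[0,1]$ such that each $t(\cdot,E)$ is measurable. A \emph{model} is a tuple $\langle\Omega,\Sigma,\mu,P,t\rangle$. Unlike \cite{Fukuda19}, I do not assume $\mu(P(\cdot))>0$. Nor do I assume the measurability of sets defined by comparing types, such as
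\[
(\uparrow t(\omega)):=\{\omega'\mid t(\omega,\cdot)\le t(\omega',\cdot)\}
\quad\text{and}\quad
[t(\omega)]:=\{\omega'\mid t(\omega,\cdot)=t(\omega',\cdot)\}.
\]
Write $A\subseteq_\mu B$ if $A\setminus B$ is contained in a null event, and $A=_\mu B$ if both inclusions hold. ``Almost surely'' (a.s.) refers to $\mu$. In an almost-sure statement about each event $E$, the null set may depend on $E$.

A model \emph{has non-null types} if every $[t(\omega)]$ contains an event of positive prior probability. There are then countably many distinct types, and countably many events separate them. Hence each $[t(\omega)]$ lies in the $\sigma$-algebra generated by the functions $t(\cdot,E)$, and each $(\uparrow t(\omega))$ is an event. A model is \emph{discrete} if $\Omega$ is countable, $\Sigma=2^\Omega$, and every state has positive probability. Discrete models have non-null types.

\subsection{Belief Operators and Self-Evident Events}

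The operator $K$ represents qualitative belief. The event that the agent \emph{$p$-believes} $E$ is $B^p(E):=\{\omega\mid t(\omega,E)\ge p\}$, where $p\in[0,1]$. The correspondence $P$ is \emph{reflexive} if $\omega\in P(\omega)$ for all $\omega$, and \emph{transitive} if $\omega'\in P(\omega)$ implies $P(\omega')\subseteq P(\omega)$.

A \emph{$\sigma$-lattice} is a family $\cL\subseteq\Sigma$ that contains $\emptyset$ and $\Omega$ and is closed under countable unions and intersections. A real function $g$ is \emph{$\cL$-measurable} if $\{g\ge p\}\in\cL$ for every real $p$, or equivalently $\{g>p\}\in\cL$ for every real $p$. The \emph{self-evident} events form the $\sigma$-lattice
\[
\cJ:=\{V\in\Sigma\mid V\subseteq K(V)\}.
\]
A $\Sigma$-measurable $g$ is $\cJ$-measurable iff $g(\omega)\le g(\omega')$ whenever $\omega'\in P(\omega)$.

Let $f:\Omega\to[0,1]$ be measurable. A \emph{version of} $\Ex[f\mid\cL]$ is an $\cL$-measurable $g:\Omega\to[0,1]$ such that
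\begin{align}
\int_V f\,d\mu&\le\int_V g\,d\mu&&\text{for all }V\in\cL,\label{eq:C1}\\
\int_{\{g\ge p\}}f\,d\mu&=\int_{\{g\ge p\}}g\,d\mu&&\text{for all real }p.\label{eq:C2}
\end{align}
Versions exist by \cite{Brunk63}.\footnote{For integrable $f$, Brunk's theorem gives an integrable $\cL$-measurable $g$ that satisfies \eqref{eq:C1} and has the same integral as $f$ on every event in the $\sigma$-algebra generated by $g$; see also \cite[Definition 2.1]{AZ}. If $0\le f\le1$, the events $\{g<0\}$ and $\{g>1\}$ are therefore null, and $g$ can be truncated.} They are a.s.\ unique (Lemma \ref{lem:basic}). Write $\mu(E\mid\cL):=\Ex[\one_E\mid\cL]$. If $\cL$ is a $\sigma$-algebra, this is the ordinary conditional probability.

At a state with $\mu(P(\omega))>0$, define the \emph{max-min Bayes rule} by
\begin{equation}\label{eq:beta}
\beta(\omega,E):=\sup_{\substack{U\in\cJ\\ P(\omega)\subseteq_\mu U}}\ \inf_{\substack{V\in\cJ\\ P(\omega)\not\subseteq_\mu V}}\ \mu(E\mid U\setminus V).
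\end{equation}
Call the sets $U$ and $V$ appearing here \emph{admissible}. The ratio is well defined because $\mu(U\setminus V)\ge\mu(P(\omega)\setminus V)>0$. In words, the agent cites evidence $U$ in support of $E$, and a critic replies that evidence $V$ is missing. Her degree of belief is the conditional probability she can defend against every reply. Both $\mu(\cdot\mid\cJ)$ and $\beta$ depend only on the information structure.

\subsection{Relations among Prior, Posteriors, and Information Sets}

The three conditions of \cite{Fukuda19} are the following.
\begin{description}
\item[Invariance.] $\mu(E)=\int t(\cdot,E)\,d\mu$ for all $E\in\Sigma$.
\item[Entailment.] $t(\omega,P(\omega))=1$ for all $\omega\in\Omega$.
\item[Self-Evidence of Beliefs.] $P(\omega)\subseteq(\uparrow t(\omega))$ for all $\omega\in\Omega$. Equivalently, each $t(\cdot,E)$ is $\cJ$-measurable.
\end{description}
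As in \cite{Fukuda19}, a model is \emph{regular} if it satisfies them and its types are countably additive probability measures. Call a model, or its type mapping, \emph{consistent} if it satisfies them and its types are \emph{monotone}: $E\subseteq F$ implies $t(\omega,E)\le t(\omega,F)$. Call it \emph{weakly regular} if it is consistent and also satisfies:
\begin{description}
\item[Self-Trust.] $B^p(E)\subseteq_\mu B^p\bigl(E\cap B^p(E)\bigr)$ for all $E\in\Sigma$ and $p\in[0,1]$.
\end{description}

Every regular model is weakly regular. Indeed, if $\omega\in B^p(E)$, then $P(\omega)\subseteq B^p(E)$, so $t(\omega,B^p(E))=1$. Additivity then gives $t(\omega,E\cap B^p(E))=t(\omega,E)\ge p$.

\section{Results}\label{sec:results}

Proofs and examples are in Appendix \ref{sec:appendix}.

\subsection{Main Result and the Max-Min Bayes Rule}

The main result characterizes weak regularity. The first part places no restriction on the probability space. The second part identifies the type at every state.

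\begin{thm}\label{thm:main}
\begin{enumerate}
\item Let a model have monotone types and satisfy Entailment and Self-Evidence of Beliefs. It is weakly regular iff
\[
t(\cdot,E)=\mu(E\mid\cJ)\quad\text{a.s., for each }E\in\Sigma.
\]
In this case, $P(\omega)=_\mu(\uparrow t(\omega))$ for all $\omega$, and $K(E)\subseteq B^1(E)\subseteq_\mu E$ for all $E$.
\item A model with non-null types is weakly regular iff (i) $\mu(P(\cdot))>0$ and $t=\beta$, (ii) $P(\cdot)\subseteq(\uparrow t(\cdot))$, and (iii) $(\uparrow t(\cdot))\subseteq_\mu P(\cdot)$.
\end{enumerate}
\end{thm}

I make three comments. First, part 2 contains \cite[Theorem 1]{Fukuda19}. That theorem assumes $\mu(P(\cdot))>0$. It states that a model is regular iff $t(\cdot,\cdot)=\mu(\cdot\mid P(\cdot))$ and $P(\cdot)\subseteq[t(\cdot)]\subseteq_\mu P(\cdot)$. On either side of this equivalence, types are additive and $P(\cdot)\subseteq[t(\cdot)]=(\uparrow t(\cdot))$, so the model has non-null types. It remains to see that (ii) and (iii) then reduce $\beta$ to the Bayes rule. Let $C=[t(\omega)]$, so that $C,C^c\in\cJ$. An admissible $V$ is disjoint from $C$, since $\omega'\in V\cap C$ would give $V\supseteq P(\omega')=_\mu C$. Hence $U=C$ secures the value $\mu(E\mid C)$ in \eqref{eq:beta}, while $V=C^c$ holds every admissible $U$ to that value. Thus $\beta(\omega,E)=\mu(E\mid C)=\mu(E\mid P(\omega))$.

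Second, the theorem extends the uniqueness of the type mapping in \cite[Corollary 1]{Fukuda19}. Two weakly regular type mappings on one information structure agree a.s.\ on each event. They agree everywhere if both have non-null types.

Third, neither Self-Trust nor monotonicity can be omitted (Examples \ref{ex:two} and \ref{ex:mono}). In part 2, the hypothesis of non-null types cannot be replaced by $\mu(P(\cdot))>0$ (Example \ref{ex:line}).

In a discrete regular model, qualitative belief is fully introspective knowledge \cite[Corollary 2]{Fukuda19}. Weak regularity preserves Truth Axiom and Positive Introspection, and it imposes nothing else on $P$.

\begin{cor}\label{cor:discrete}
A discrete model is weakly regular iff $P$ is reflexive and transitive and $t=\beta$. In this case, $P(\cdot)=(\uparrow t(\cdot))$ and $K=B^1$.
\end{cor}

In particular, the agent can be ignorant of her own ignorance, which \cite[Corollary 3]{Fukuda19} excludes for additive types.

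\subsection{Existence and the Range of Consistent Posteriors}

Theorem \ref{thm:main} does not say which information structures carry a consistent type mapping. Call $P$ an \emph{essential preorder} if there is a map $N:\Sigma\to\cJ$ that preserves set inclusion and satisfies
\begin{equation}\label{eq:N}
K(E)\subseteq N(E)\subseteq_\mu E\quad\text{for all }E\in\Sigma.
\end{equation}
That is, every qualitative belief rests on evidence that almost surely makes it true. A reflexive and transitive $P$ is an essential preorder, with $N=K$. In the discrete case the converse holds, because \eqref{eq:N} gives $\omega\in N(P(\omega))=P(\omega)$.

\begin{thm}\label{thm:exist}
Fix an arbitrary information structure.
\begin{enumerate}
\item The following are equivalent: (a) it admits a consistent type mapping; (b) it admits a weakly regular type mapping; (c) $P$ is an essential preorder.
\item Let $P$ be an essential preorder, $E\in\Sigma$, and $h:\Omega\to[0,1]$ measurable. There is a consistent type mapping with $t(\cdot,E)=h$ a.s.\ iff $h$ is a.s.\ equal to a $\cJ$-measurable function and
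\begin{equation}\label{eq:range}
\mu(E\cap V)\le\int_V h\,d\mu\quad\text{for all }V\in\cJ,\text{ with equality for }V=\Omega.
\end{equation}
\end{enumerate}
\end{thm}

The difficulty in part 1 is that monotonicity, Entailment, and Self-Evidence of Beliefs must hold at every state. Versions of uncountably many conditional probabilities have to be chosen together. The construction uses the axiom of choice, but it needs neither completeness of $\mu$ nor countable generation of $\Sigma$. I do not claim that it makes $(\uparrow t(\omega))$ measurable. By contrast, a regular type mapping may fail to exist even for a partition (Example \ref{ex:vitali}).

Part 2 shows that $\cJ$-measurability and \eqref{eq:range} are all that consistency implies, up to null sets, about the posterior of one event. Self-Trust adds the equalities \eqref{eq:C2}. These give the rule the optimality properties familiar from isotonic regression.

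\begin{cor}\label{cor:value}
Let $\langle\Omega,\Sigma,\mu,P,t\rangle$ be weakly regular, $E\in\Sigma$, and $p\in[0,1]$.
\begin{enumerate}
\item The event $B^p(E)$ maximizes $\int_V(\one_E-p)\,d\mu$ over $V\in\cJ$.
\item If $\langle\Omega,\Sigma,\mu,P',t'\rangle$ is consistent and $P'(\cdot)\subseteq P(\cdot)$, then
\[
\int(t'(\cdot,E)-p)^+\,d\mu\ge\int(t(\cdot,E)-p)^+\,d\mu .
\]
\end{enumerate}
\end{cor}

Suppose that the agent may pay $p$ for a bet that returns one on $E$, and that her purchase must be triggered by a self-evident event. By the first part, buying exactly when she $p$-believes $E$ is optimal ex ante. The second part says that $t'(\cdot,E)$ is a mean-preserving spread of $t(\cdot,E)$. With $P'=P$, the weakly regular posterior is the least dispersed consistent one.

\subsection{Partitional Properties and Additivity}

The last theorem identifies the case in which consistency alone yields ordinary conditioning. Let $\sigma(\cJ)$ be the $\sigma$-algebra generated by $\cJ$.

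\begin{thm}\label{thm:partition}
In a consistent model, the following are equivalent.
\begin{enumerate}
\item[(a)] For each $V\in\cJ$, there is $W\in\cJ$ with $V^c=_\mu W$.
\item[(b)] For each $E$, $t(\cdot,E)=\mu(E\mid\sigma(\cJ))$ a.s.
\item[(c)] For each $E$, $t(\cdot,E)+t(\cdot,E^c)\le1$ a.s.
\item[(d)] For each $E$, $t(\cdot,E^c)=0$ a.s.\ on $K(E)$.
\item[(e)] For each $E$ and $p$, $B^p(E)^c\subseteq_\mu B^1(B^p(E)^c)$.
\item[(f)] Every consistent type mapping $t'$ on the same information structure satisfies $t'(\cdot,E)=t(\cdot,E)$ a.s., for each $E$.
\end{enumerate}
\end{thm}

Condition (a) says that the absence of evidence is almost surely evidence. It concerns the information structure only, and partitions satisfy it. Condition (e) is almost-sure negative introspection of quantitative beliefs. For the particular rule $\mu(\cdot\mid\cL)$, the link between additivity and closure of $\cL$ under complements is known (see \cite[Remark 1]{AZ}). Theorem \ref{thm:partition} applies to every consistent type mapping.

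Convex capacities and lower envelopes of sets of probability measures satisfy (c). Hence these common models of ambiguity lead back to (b). When (a) fails, so does (d), and the agent must sometimes give weight to an event that she has ruled out.

\begin{cor}\label{cor:bayes}
Let a consistent model satisfy one of the following:
\begin{enumerate}
\item $\mu(P(\cdot))>0$ and $P(\cdot)\subseteq[t(\cdot)]$;
\item it has non-null types and $t(\omega,P(\omega)^c)=0$ for all $\omega$.
\end{enumerate}
Then $t(\omega,\cdot)=\mu(\cdot\mid P(\omega))$ and $P(\omega)=_\mu[t(\omega)]$ at every state. In particular, the model is regular.
\end{cor}

For additive types, $P(\cdot)\subseteq[t(\cdot)]$ is the same as Self-Evidence of Beliefs. When the condition is written in this way, additivity is therefore a conclusion of Fukuda's theorem, and only monotonicity needs to be assumed.

\section{Concluding Remarks}

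With monotone posteriors, the three consistency conditions can be met exactly when the information sets form an essential preorder (Theorem \ref{thm:exist}). Self-Trust then selects one updating rule up to null sets. It is the max-min Bayes rule when types are non-null (Theorem \ref{thm:main}). Without Self-Trust, the posteriors are almost surely unique only in the partitional case described in Theorem \ref{thm:partition}.

Two questions remain. Theorem \ref{thm:exist} describes the posteriors of one event at a time, and it does not give the joint range over several events. Also, Corollary \ref{cor:value} covers only bets on a single event. Applications to games will require a theory of choice among general acts under the max-min rule.

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Preliminary Lemmas}

\begin{lem}\label{lem:basic}
Let $g$ and $g'$ be versions of $\Ex[f\mid\cL]$ and $\Ex[f'\mid\cL]$.
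\begin{enumerate}
\item[(a)] If $L=\{g\ge p\}$ and $V\in\cL$, then $\int_{L\setminus V}(f-g)\,d\mu\ge0\ge\int_{V\setminus L}(f-g)\,d\mu$.
\item[(b)] If $f\le f'$ a.s., then $g\le g'$ a.s. In particular, versions are a.s.\ unique.
\item[(c)] If $f$ is a.s.\ equal to an $\cL$-measurable function, then $g=f$ a.s.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The integral of $f-g$ vanishes on $L$ and is non-positive on $L\cap V$ and on $L\cup V$.

(b) Let $D=\{g\ge p\}\setminus\{g'\ge p\}$. By (a), applied to $g$ and to $g'$,
\[
\int_D g\,d\mu\le\int_D f\,d\mu\le\int_D f'\,d\mu\le\int_D g'\,d\mu.
\]
Since $g>g'$ on $D$, this event is null. Take the union over rational $p$.

(c) The $\cL$-measurable function, truncated to $[0,1]$, is itself a version.
\end{proof}

\begin{lem}\label{lem:maxmin}
If $\mu(P(\omega))>0$, then $\beta(\omega,E)$ is the essential infimum of $\mu(E\mid\cJ)$ on $P(\omega)$.
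\end{lem}

\begin{proof}
Let $g$ be a version and $m$ its essential infimum on $P(\omega)$. The set $U^*=\{g\ge m\}$ is admissible. For every admissible $V$, Lemma \ref{lem:basic}(a) gives
\[
\mu(E\cap(U^*\setminus V))\ge\int_{U^*\setminus V}g\,d\mu\ge m\,\mu(U^*\setminus V).
\]
Thus $\beta(\omega,E)\ge m$. For $q>m$, the set $V^*=\{g\ge q\}$ is admissible. For every admissible $U$, the same lemma gives
\[
\mu(E\cap(U\setminus V^*))\le\int_{U\setminus V^*}g\,d\mu\le q\,\mu(U\setminus V^*).
\]
Thus $\beta(\omega,E)\le q$.
\end{proof}

\begin{lem}\label{lem:cons}
In a consistent model, the following hold for all $E\in\Sigma$ and $\omega\in\Omega$.
\begin{enumerate}
\item[(a)] $K(E)\subseteq B^1(E)$, and $B^p(E)\in\cJ$ for all $p$.
\item[(b)] If $E\subseteq_\mu B^1(E)$, then $t(\cdot,E)=\one_E$ a.s., and so $B^1(E)=_\mu E$. This applies to every $E\in\cJ$.
\item[(c)] $\mu(E\cap V)\le\int_V t(\cdot,E)\,d\mu$ for all $V\in\cJ$.
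\item[(d)] $P(\omega)\subseteq(\uparrow t(\omega))\subseteq_\mu P(\omega)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The inclusion follows from Entailment and monotonicity. The second claim is Self-Evidence of Beliefs.

(b) We have $t(\cdot,E)\ge\one_E$ a.s., and the two integrals agree by Invariance. If $E\in\cJ$, then $E\subseteq K(E)\subseteq B^1(E)$.

(c) By monotonicity and (b), $t(\cdot,E\cap V)\le\min\{t(\cdot,E),t(\cdot,V)\}=t(\cdot,E)\one_V$ a.s. Integrate and use Invariance.

(d) Self-Evidence of Beliefs and Entailment give $P(\omega)\subseteq(\uparrow t(\omega))\subseteq B^1(P(\omega))$. Apply (b) to $P(\omega)$.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} Fix $E\in\Sigma$ and $p\in[0,1]$. Put $h=t(\cdot,E)$ and $U=B^p(E)$. By Self-Evidence of Beliefs, $h$ is $\cJ$-measurable.

Suppose that the model is weakly regular. Lemma \ref{lem:cons}(c) gives \eqref{eq:C1} for $f=\one_E$ and $g=h$. Let $q$ be $p$ or a rational number in $[p,1]$. Since $B^q(E)\subseteq U$, monotonicity and Self-Trust give
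\[
t(\cdot,E\cap U)\ge t(\cdot,E\cap B^q(E))\ge q\quad\text{a.s.\ on }\{h\ge q\}.
\]
Taking the supremum over these countably many $q$ yields $t(\cdot,E\cap U)\ge h\one_U$ a.s. By Invariance, $\mu(E\cap U)\ge\int_U h\,d\mu$. With \eqref{eq:C1}, this proves \eqref{eq:C2}. So $h$ is a version of $\mu(E\mid\cJ)$.

Conversely, suppose that $t(\cdot,F)=\mu(F\mid\cJ)$ a.s.\ for each $F$. Then each $t(\cdot,F)$ is itself a version, and Invariance is \eqref{eq:C2} at level zero. I claim that $h\one_U$ is a version of $\mu(E\cap U\mid\cJ)$. Its upper level sets are $\Omega$ and the sets $\{h\ge\max\{p,q\}\}$ with $q>0$, so it is $\cJ$-measurable. Condition \eqref{eq:C1} for $h\one_U$ at $V$ is \eqref{eq:C1} for $h$ at $U\cap V$. Condition \eqref{eq:C2} for $h\one_U$ at level $q$ is \eqref{eq:C2} for $h$ at level $\max\{p,q\}$. This proves the claim. Hence $t(\cdot,E\cap U)=h\ge p$ a.s.\ on $U$, which is Self-Trust.

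Finally, \eqref{eq:C2} at level one reads $\mu(E\cap B^1(E))=\mu(B^1(E))$. The other assertions are in Lemma \ref{lem:cons}(a) and (d).

\emph{Part 2.} Suppose that the model is weakly regular. Lemma \ref{lem:cons}(d) gives (ii) and (iii). Hence $[t(\omega)]\subseteq_\mu P(\omega)$, and $P(\omega)\cap[t(\omega)]$ has positive probability. On $P(\omega)$ we have $t(\cdot,E)\ge t(\omega,E)$, with equality on this intersection. So $t(\omega,E)$ is the essential infimum of $t(\cdot,E)$ on $P(\omega)$. Part 1 and Lemma \ref{lem:maxmin} give (i).

Conversely, assume (i)--(iii). Types are monotone by \eqref{eq:beta}, and (ii) is Self-Evidence of Beliefs. The event $U=(\uparrow t(\omega))$ belongs to $\cJ$ and contains $P(\omega)$, by (ii). By (iii), $\mu(P(\omega)\mid U\setminus V)=1$ for every admissible $V$. Thus Entailment holds.

Let $g$ be a version of $\mu(E\mid\cJ)$. By (i) and Lemma \ref{lem:maxmin}, $t(\omega,E)$ is the essential infimum of $g$ on $P(\omega)$. Since $g\ge g(\omega)$ on $P(\omega)$, we get $g(\omega)\le t(\omega,E)$ for all $\omega$. Also, $g\ge t(\omega,E)$ a.s.\ on $P(\omega)$, and hence a.s.\ on $[t(\omega)]$ by (iii). There are countably many sets $[t(\omega)]$, so $g=t(\cdot,E)$ a.s. Part 1 completes the proof.
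\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:discrete}]
Only $\emptyset$ is null. If the model is weakly regular, Theorem \ref{thm:main} gives $t=\beta$ and $P(\cdot)=(\uparrow t(\cdot))$, which is reflexive and transitive. It also gives $K(E)\subseteq B^1(E)\subseteq E$, so that $B^1(E)\subseteq K(B^1(E))\subseteq K(E)$.

Conversely, let $P$ be reflexive and transitive and let $t=\beta$. A $\cJ$-measurable function attains its minimum over $P(\omega)$ at $\omega$. By Lemma \ref{lem:maxmin}, $t(\cdot,E)=\mu(E\mid\cJ)$. So types are monotone and Self-Evidence of Beliefs holds. Entailment follows from $\omega\in P(\omega)\in\cJ$ and Lemma \ref{lem:basic}(c). Apply part 1 of Theorem \ref{thm:main}.
\end{proof}

\subsection{Proofs on Existence and Range}

\begin{lem}\label{lem:select}
For every $\sigma$-lattice $\cL$ in a probability space, there is a map $\theta:\cL\to\cL$ such that $\theta(U)=_\mu U$, and such that $U\subseteq_\mu V$ implies $\theta(U)\subseteq\theta(V)$.
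\end{lem}

\begin{proof}
Consider the pairs $(\cM,\theta)$ in which $\cM\subseteq\cL$ is a $\sigma$-lattice and $\theta:\cM\to\cL$ has the two properties on $\cM$. Such a $\theta$ takes the same value on a.s.\ equal sets. The identity on $\{\emptyset,\Omega\}$ is one example. Order the pairs by extension.

\emph{Step 1: every non-empty chain has an upper bound.} If each countable subfamily has an upper bound within the chain, take the union of the chain. Otherwise, the chain has an increasing cofinal sequence $(\cM_n,\theta_n)$. Define
\[
\cM=\Bigl\{W\in\cL\Bigm|\inf\bigl\{\mu(W\triangle U)\mid U\in\textstyle\bigcup_n\cM_n\bigr\}=0\Bigr\}.
\]
This family is closed under finite unions and intersections, and under limits in measure within $\cL$. So it is a $\sigma$-lattice. For $W\in\cM$, let $g_n$ be a version of $\mu(W\mid\cM_n)$, and put
\[
W_n=\{g_n\ge\tfrac12\}\in\cM_n,\qquad
\theta(W)=\bigcup_m\bigcap_{n\ge m}\theta_n(W_n)\in\cL.
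\]
By Lemma \ref{lem:basic}(b), $W\subseteq_\mu W'$ implies $\theta(W)\subseteq\theta(W')$. If $W\in\cM_k$, then $W_n=_\mu W$ for all $n\ge k$, so $\theta(W)=\theta_k(W)$.

It remains to prove $\theta(W)=_\mu W$. Write
\[
d(A):=\mu(A\triangle W)=\mu(W)+\int_A(1-2\cdot\one_W)\,d\mu.
\]
For $V\in\cM_n$, Lemma \ref{lem:basic}(a) gives
\begin{align*}
d(W_n)-d(V\cap W_n)&\le\int_{W_n\setminus V}(1-2g_n)\,d\mu\le0,\\
d(V)-d(V\cap W_n)&\ge\int_{V\setminus W_n}(1-2g_n)\,d\mu\ge0.
\end{align*}
So $d(W_n)\le d(V\cap W_n)\le d(V)$. In particular, $W_n$ minimizes $d$ on $\cM_n$, whence $d(W_n)\to0$. Taking $V=W_m\cap\dots\cap W_{n-1}$ and using induction on $n$, we obtain $d(W_m\cap\dots\cap W_n)\le d(W_m)$. Let $n\to\infty$ and then $m\to\infty$. This gives $d(\bigcup_m\bigcap_{n\ge m}W_n)=0$, and hence $d(\theta(W))=0$.

\emph{Step 2: a maximal pair has domain $\cL$.} Let $(\cM,\theta)$ be a pair and $A\in\cL$. The family
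\[
\cM'=\{U\cup(V\cap A)\mid U,V\in\cM,\ U\subseteq V\}\subseteq\cL
\]
contains $\cM$ and $A$. It is a $\sigma$-lattice, because unions and intersections can be computed separately on $A$ and on $A^c$. For $W\in\cM'$, choose the following members of $\cM$:
\begin{itemize}
\item an a.s.\ largest $W^{(1)}$ with $W^{(1)}\subseteq_\mu W$;
\item an a.s.\ largest $W^{(2)}$ with $W^{(2)}\cap A\subseteq_\mu W$;
\item an a.s.\ smallest $W^{(3)}$ with $W\subseteq_\mu W^{(3)}$.
\end{itemize}
They exist because the first two families are closed under countable unions and the third under countable intersections: take a member of maximal, respectively minimal, measure. Define
\[
\theta'(W)=\theta(W^{(1)})\cup\bigl(A\cap\theta(W^{(2)})\cap\theta(W^{(3)})\bigr)\in\cL.
\]
Each $W^{(i)}$ is a.s.\ increasing in $W$, so $W\subseteq_\mu W'$ implies $\theta'(W)\subseteq\theta'(W')$. By construction, $\theta'(W)\subseteq_\mu W$. If $W=U\cup(V\cap A)$, then $U\subseteq_\mu W^{(1)}$, $V\subseteq_\mu W^{(2)}$, and $V\cap A\subseteq_\mu W^{(3)}$. Thus $W\subseteq_\mu\theta'(W)$. If $W\in\cM$, then $W^{(1)}=_\mu W=_\mu W^{(3)}$, so $\theta'(W)=\theta(W)$. Hence $(\cM',\theta')$ extends $(\cM,\theta)$, and Zorn's lemma finishes the proof.
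\end{proof}

\begin{lem}\label{lem:realize}
Let $P$ be an essential preorder. Let $(s_F)_{F\in\Sigma}$ be measurable functions from $\Omega$ to $[0,1]$ such that
\begin{enumerate}
\item[(S1)] $F\subseteq_\mu G$ implies $s_F\le s_G$ a.s.;
\item[(S2)] $\int s_F\,d\mu=\mu(F)$ for all $F\in\Sigma$;
\item[(S3)] $s_V=\one_V$ a.s.\ for all $V\in\cJ$.
\end{enumerate}
Then some consistent type mapping satisfies $t(\cdot,F)=\Ex[s_F\mid\cJ]$ a.s., for each $F$.
\end{lem}

\begin{proof}
Take $N$ as in \eqref{eq:N}, $\theta$ as in Lemma \ref{lem:select} for $\cJ$, and versions $g_F$ of $\Ex[s_F\mid\cJ]$. Define
\[
t(\cdot,F)=\max\Bigl\{\one_{N(F)},\ \sup_{q\in[0,1]\cap\mathbb{Q}}q\,\one_{\theta(\{g_F\ge q\})}\Bigr\}.
\]
This is a countable supremum of $\cJ$-measurable functions, so Self-Evidence of Beliefs holds. Entailment holds because $\omega\in K(P(\omega))\subseteq N(P(\omega))$. If $F\subseteq G$, then $N(F)\subseteq N(G)$, and $g_F\le g_G$ a.s.\ by (S1) and Lemma \ref{lem:basic}(b). Hence $\theta(\{g_F\ge q\})\subseteq\theta(\{g_G\ge q\})$ for all $q$, and every type is monotone.

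The inner supremum equals $g_F$ a.s. By (S1), (S3), and \eqref{eq:N}, $s_F\ge\one_{N(F)}$ a.s. So $g_F\ge\one_{N(F)}$ a.s.\ by Lemma \ref{lem:basic}, and $t(\cdot,F)=g_F$ a.s. Invariance follows from (S2) and \eqref{eq:C2} at level zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
\emph{Part 1.} That (b) implies (a) is immediate. To see that (c) implies (b), apply Lemma \ref{lem:realize} with $s_F=\one_F$, and then part 1 of Theorem \ref{thm:main}.

Assume (a). For $E\in\Sigma$, set
\[
E_0=E,\qquad E_{n+1}=E_n\cap B^1(E_n),\qquad N(E)=\bigcap_{n\ge0}B^1(E_n)\in\cJ.
\]
The map $N$ preserves inclusion because types are monotone. If $P(\omega)\subseteq E_n$, then $\omega\in B^1(E_n)\in\cJ$ by Lemma \ref{lem:cons}(a), so $P(\omega)\subseteq E_{n+1}$. By induction, $K(E)\subseteq N(E)$. The events $E_n$ decrease to $E\cap N(E)$, and Invariance gives
\[
\mu(N(E))\le\mu(B^1(E_n))\le\int t(\cdot,E_n)\,d\mu=\mu(E_n)\longrightarrow\mu(E\cap N(E)).
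\]
Hence $N(E)\subseteq_\mu E$, which proves (c).

\emph{Part 2.} Necessity follows from Self-Evidence of Beliefs, Invariance, and Lemma \ref{lem:cons}(c). For sufficiency, by Lemmas \ref{lem:realize} and \ref{lem:basic}(c), it is enough to find a family satisfying (S1)--(S3) with $s_E=h$ a.s.

\emph{Step 1: a transport plan.} Let $\cA\subseteq\Sigma$ be a finite algebra containing $E$. Let $x$ range over its atoms in $E$, and $y$ over its atoms in $E^c$. Let $\hat x$ be the smallest member of $\cA\cap\cJ$ containing $x$, and call the pair $(x,y)$ allowed if $y\subseteq\hat x$. Put
\[
a_x=\int_x(1-h)\,d\mu,\qquad b_y=\int_y h\,d\mu.
\]
The equality in \eqref{eq:range} gives $\sum_xa_x=\sum_yb_y$.

I use the supply-demand theorem \cite{Gale}. Given equal totals, there is a non-negative matrix $(\pi_{xy})$, supported on the allowed pairs and with row sums $a_x$ and column sums $b_y$, provided that for every set $Z$ of rows, $\sum_{x\in Z}a_x$ is at most the sum of $b_y$ over the columns allowed for some row in $Z$. To check this condition, let $V=\bigcup_{x\in Z}\hat x\in\cJ$. By \eqref{eq:range},
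\[
\sum_{x\in Z}a_x\le\int_{V\cap E}(1-h)\,d\mu\le\int_{V\setminus E}h\,d\mu=\sum_{y\subseteq V}b_y.
\]
So such a matrix exists. Its rows and columns at null atoms vanish.

\emph{Step 2: a finite approximation.} Given $F\in\Sigma$, put $f_z=\mu(F\mid z)$ on each non-null atom $z$, and $f_z=0$ on null atoms. Let $s^{\cA}_F$ be constant on atoms, zero on null atoms, and otherwise given by
\begin{align*}
\mu(x)\,s^{\cA}_F(x)&=(\mu(x)-a_x)f_x+\sum_y\pi_{xy}\min\{f_x,f_y\},\\
\mu(y)\,s^{\cA}_F(y)&=(\mu(y)-b_y)f_y+\sum_x\pi_{xy}\max\{f_x,f_y\}.
\end{align*}
The coefficients on the right are non-negative and add up to $\mu(x)$ and $\mu(y)$, respectively. Hence $0\le s_F^{\cA}\le1$, and (S1) holds. Adding all the equations gives (S2), since the minimum and the maximum sum to $f_x+f_y$. If $F\in\cA\cap\cJ$, then $f_x\le f_y$ whenever $\pi_{xy}>0$, so $s_F^{\cA}=\one_F$ a.s. If $F=E$, the right-hand sides equal $\int_xh\,d\mu$ and $\int_yh\,d\mu$. So $s_E^{\cA}=\Ex[h\mid\cA]$ a.s.

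\emph{Step 3: the limit.} The set $C=\{u\in L^2(\mu)\mid0\le u\le1\}$ is weakly compact, so $C^\Sigma$ is compact. Direct the algebras $\cA$ by inclusion, and let $(s_F)_{F\in\Sigma}$ be the limit of a subnet of $(s_F^{\cA})_{F\in\Sigma}$. Conditions (S1) and (S2) are preserved under weak limits. Each $V\in\cJ$ eventually belongs to $\cA$, which gives (S3). Finally, $\Ex[h\mid\cA]\to h$ in $L^2(\mu)$, because $h$ is a uniform limit of simple functions. Thus $s_E=h$ a.s.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:value}]
By Theorem \ref{thm:main}, $g=t(\cdot,E)$ is a version of $\mu(E\mid\cJ)$. For $V\in\cJ$, \eqref{eq:C1} gives
\[
\int_V(\one_E-p)\,d\mu\le\int_V(g-p)\,d\mu\le\int(g-p)^+\,d\mu.
\]
By \eqref{eq:C2}, both are equalities at $V=B^p(E)$. This proves part 1. For part 2, $B^p(E)$ is also self-evident under $P'$. Lemma \ref{lem:cons}(c) for $t'$ gives
\[
\int(t'(\cdot,E)-p)^+\,d\mu\ge\int_{B^p(E)}(t'(\cdot,E)-p)\,d\mu\ge\int_{B^p(E)}(\one_E-p)\,d\mu=\int(g-p)^+\,d\mu.\qedhere
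\]
\end{proof}

\subsection{Proofs on Partitional Properties}

\begin{proof}[Proof of Theorem \ref{thm:partition}]
\emph{(a) implies (b) and (f).} Under (a), the events a.s.\ equal to members of $\cJ$ form a $\sigma$-algebra, which contains $\sigma(\cJ)$. So for $A\in\sigma(\cJ)$, the inequality in Lemma \ref{lem:cons}(c) holds for both $A$ and $A^c$. Their sum is an equality by Invariance. Hence $\mu(E\cap A)=\int_At(\cdot,E)\,d\mu$. Since $t(\cdot,E)$ is $\sigma(\cJ)$-measurable, (b) follows. The argument applies to every consistent type mapping, which gives (f).

\emph{(b) implies (c) and (e), and (c) implies (d).} Ordinary conditional probabilities are a.s.\ additive. They also give $t(\cdot,A)=\one_A$ a.s.\ for $A=B^p(E)^c\in\sigma(\cJ)$. The last implication follows from $K(E)\subseteq B^1(E)$.

\emph{(d) implies (a).} Let $V\in\cJ$. Since $V\subseteq K(V)$, we have $t(\cdot,V^c)\le\one_{V^c}$ a.s. Invariance forces equality a.s. Thus $V^c=_\mu B^1(V^c)\in\cJ$.

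\emph{(e) implies (a).} Let $V\in\cJ$ and $A=B^1(V)^c$. Lemma \ref{lem:cons}(b) applies to $V$, and by (e) also to $A$. It gives $V^c=_\mu A=_\mu B^1(A)\in\cJ$.

\emph{(f) implies (a).} Let $E^c\in\cJ$, and let $g$ be a version of $\mu(E\mid\cJ)$. Define
\[
h=g+g(1-g)(g-\one_E).
\]
Then $h=\phi_0(g)$ on $E$ and $h=\phi_1(g)$ on $E^c$, where $\phi_0(r)=2r^2-r^3$ and $\phi_1(r)=r+r^2-r^3$. Both are non-decreasing maps of $[0,1]$ onto itself, and $\phi_0\le\phi_1$. So $h$ is a non-decreasing function of $(g,\one_{E^c})$, and is therefore $\cJ$-measurable.

Let $V\in\cJ$ and $0<a<\frac12$. Lemma \ref{lem:basic}(a), applied to $V\cap\{g>a\}$ and $L=\{g\ge1-a\}$, gives
\[
\int_{V\cap\{a<g<1-a\}}(g-\one_E)\,d\mu\ge0.
\]
Equality holds for $V=\Omega$ by \eqref{eq:C2}, since $\{g>a\}$ is the increasing union of the sets $\{g\ge a+1/n\}$. For $0<c<\frac14$, the set $\{g(1-g)>c\}$ has the form $\{a<g<1-a\}$. Integrating over $c$ shows that $\int_V(h-g)\,d\mu\ge0$, with equality for $V=\Omega$.

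Thus both $g$ and $h$ satisfy \eqref{eq:range}. By Theorem \ref{thm:exist}, each is a.s.\ the posterior of $E$ under some consistent type mapping. By (f), $h=g$ a.s., which forces $g\in\{0,1\}$ a.s. Now \eqref{eq:C2} at levels one and zero gives $\mu(E\cap\{g\ge1\})=\mu(\{g\ge1\})=\mu(E)$. So $E=_\mu\{g\ge1\}\in\cJ$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bayes}]
In the first case, the model has non-null types. Each $B^p(E)^c$ is a union of sets $[t(\omega)]$ and hence is self-evident, so (e) of Theorem \ref{thm:partition} holds. In the second case, (d) holds by monotonicity. So (b) holds in both cases. By Section \ref{sec:types}, $C=[t(\omega)]$ belongs to $\sigma(\cJ)$. Hence $\mu(E\cap C)=t(\omega,E)\mu(C)$, that is, $t(\omega,\cdot)=\mu(\cdot\mid C)$. All types are therefore probability measures, so $(\uparrow t(\omega))=C$. Lemma \ref{lem:cons}(d) gives $P(\omega)=_\mu C$.
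\end{proof}

\subsection{Examples}

\begin{exl}\label{ex:two}
Let $\Omega=\{1,2\}$ with the uniform prior. An alarm sounds in state $2$ only, and the agent draws no inference from silence: $P(1)=\Omega$ and $P(2)=\{2\}$. Under the Bayes rule, the average posterior of $\{2\}$ is $\frac34$, so Invariance fails. List a function by its values at states $1$ and $2$. The consistent type mappings are exactly those with $t(\cdot,\emptyset)=0$, $t(\cdot,\Omega)=1$, and
\[
t(\cdot,\{2\})=(0,1),\qquad t(\cdot,\{1\})=(a,1-a),\qquad 0\le a\le\tfrac12.
\]
The max-min rule is the case $a=\frac12$. For $a<\frac12$, we have $B^{1-a}(\{1\})=\{2\}$, and Self-Trust fails. For every $a$, the agent gives positive weight to $\{1\}$ at state $2$, as Theorem \ref{thm:partition} predicts.
\end{exl}

\begin{exl}\label{ex:mono}
Let $\Omega=\{1,2,3\}$ with the uniform prior and the partition $\{\{1,2\},\{3\}\}$. Let $t$ follow the Bayes rule, except that $t(\cdot,\{1\})=\frac13$ at every state. Invariance, Entailment, and Self-Evidence of Beliefs hold. So does Self-Trust, because $B^p(\{1\})\in\{\emptyset,\Omega\}$ and $E\cap B^p(E)\ne\{1\}$ for every other $E$. The type at state $3$ is not monotone, and $t(\cdot,\{1\})$ differs from $\mu(\{1\}\mid\cJ)=(\frac12,\frac12,0)$.
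\end{exl}

\begin{exl}\label{ex:line}
Let $\Omega=[0,1)$ with the Borel sets and Lebesgue measure, and let $P(\omega)=[\omega,1)$. The $\cJ$-measurable functions are the non-decreasing ones, and
\[
\beta(\omega,E)=\sup_{0\le u\le\omega}\ \inf_{\omega<v\le1}\ \frac{\mu(E\cap[u,v))}{v-u}.
\]
By Lemma \ref{lem:maxmin}, this is the right-continuous version of $\mu(E\mid\cJ)$. Taking $u=\omega$ gives Entailment. So $t=\beta$ is weakly regular by part 1 of Theorem \ref{thm:main}, with a continuum of types. Now replace the type at $0$ with the set function that is one on $\Omega$ and zero on all other events. The model remains weakly regular and $\mu(P(\cdot))>0$, but $t(0,\cdot)\ne\beta(0,\cdot)$.
\end{exl}

\begin{exl}\label{ex:vitali}
On the same probability space, let $P(\omega)=\omega+\mathbb{Q}$ modulo one. Then $K(E)$ is a countable intersection of translates of $E$, so it is Borel. Self-evident events are invariant under rational rotations and thus have measure zero or one. The type mapping $t(\cdot,E)=\max\{\mu(E),\one_{K(E)}\}$ equals $\mu(E)=\mu(E\mid\cJ)$ a.s., and it is weakly regular by Theorem \ref{thm:main}. No regular type mapping exists. By the same theorem, almost every type would agree with $\mu$ on all intervals with rational endpoints. It would then equal $\mu$ and give probability zero to $P(\omega)$. This is the familiar non-existence of proper conditional distributions (see \cite{BD}).
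\end{exl}

\end{document}
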